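# Rao's β-score test on a correlation matrix in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rao β-score statistic for testing that a $p$-variate normal distribution has a given correlation matrix $R_0$ is known to be asymptotically chi-square when $p$, $R_0$ and the tuning parameter $\beta$ are fixed. We let all three vary with the sample size $n$, with no assumption on the eigenvalues of $R_0$ beyond positivity. For $p=o(n)$ we give an explicit criterion which is sufficient for the chi-square approximation. It is also necessary, under a weaker condition that controls the leverage of the observations. When the efficiency of the test stays bounded away from zero, the criterion is $\beta^6p^5=o(n)$. For fixed $\beta>0$ the critical dimension is an explicit multiple of $\log n$. A studentized statistic is shown to be valid over a wider range, and the local power of both tests is obtained. When $p$ is proportional to $n$, the limiting null distribution depends on $R_0$ even for $\beta=0$.

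## 1 Introduction

A basic problem of multivariate analysis is to test whether a normal population has a prescribed correlation matrix $R_0$. Martín and Almaraz (2026), in a paper whose first version dates from 2020, derived the score test for this hypothesis and its robust version. The latter is the β-score test of Basu et al. (2022), built on the density power divergence of Basu et al. (1998). Their main theorem gives a trace formula for the statistic and a chi-square limit with $p(p-1)/2$ degrees of freedom. The dimension is fixed there, and the case of growing $p$ is left open. The theory has since been extended to elliptical distributions (Martín and Marín, 2026) and to regression errors (Martín, 2026).

The results we know in growing dimension concern unweighted correlations. For $\beta=0$ and $R_0=I$ the score statistic is that of Schott (2005), studied further by Chang and Qi (2018) and Leung and Shao (2019). Martín and Marín (2026) also mention a companion paper, which we have not seen, on a kurtosis correction for this case. For general $R_0$, Zheng et al. (2019), Yin et al. (2022) and Chen, Zheng and Zou (2024) treat statistics based on the Pearson correlation matrix, with $p$ proportional to $n$. These are not score statistics, and their centring and scaling depend on $R_0$. The last of these papers assumes that $R_0$ and $R_0^{-1}$ have bounded spectral norms. Exact dimension boundaries for chi-square approximations were found by He et al. (2021) for several likelihood ratio tests.

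We determine such a boundary for the β-score test. The fixed-dimensional limit theorem is extended to all sequences with $p=o(n)$ and $\beta\in[0,1]$ for which an explicit one-dimensional expectation $L_n$ tends to zero. The approximation is uniform over all positive definite $R_0$. Throughout the larger range in which we construct the restricted estimator, it fails for every $R_0$ if $L_n\not\to0$. We then show that a studentization proposed by Martín and Marín (2026) for elliptical data also corrects for dimension. For $\beta$ of order $p^{-1/2}$ it raises the admissible dimension from $o(\sqrt n)$ to $n^{1-a}$, for any $a>0$.

Several ideas in the proofs come from elsewhere. Leave-one-out comparison is familiar from high-dimensional M-estimation (El Karoui et al., 2013). The martingale argument is a weighted form of the one used for sign tests by Paindaveine and Verdebout (2016). The logarithmic threshold is an instance of the breakdown of the law of large numbers for random exponentials (Ben Arous, Bogachev and Molchanov, 2005).

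Section 2 introduces the statistics and their weights. Section 3 states the results on the estimator and on the null distribution. Section 4 deals with studentization, power and proportional dimension, and Section 5 is a discussion. All proofs are in the Appendix.

## 2 Preliminary results

### 2.1 Notational aspects

Let $X_1,\dots,X_n$ be independent $\mathcal N_p(\mu,\Lambda^{1/2}R\Lambda^{1/2})$ vectors, with $\Lambda$ diagonal and $R$ a correlation matrix. We test $H_0:R=R_0$, with $\mu$ and $\Lambda$ unknown. The dimension $p\ge2$, the tuning parameter $\beta\in[0,1]$, the positive definite matrix $R_0$ and all parameters may depend on $n$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|_{op}$ for the spectral norm, and $M^\circ=M-(\operatorname{tr}M/p)I$. Put
$$r=\frac{p(p-1)}2,\qquad t=\beta\sqrt p,\qquad N=n\,\frac{(1+2\beta)^{p/2+2}}{(1+\beta)^{p+4}}.$$
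The ratio $N/n$ is the asymptotic relative efficiency found by Martín and Almaraz (2026).

For candidate values $(\tilde\mu,\tilde\Lambda)$ let
$$Y_i=R_0^{-1/2}\tilde\Lambda^{-1/2}(X_i-\tilde\mu),\qquad w_i=e^{-\beta\|Y_i\|^2/2},$$
$$\tilde M=\frac1n\sum_i w_iY_iY_i^\top,\qquad \kappa_0=\frac1n\sum_iw_i-\beta(1+\beta)^{-p/2-1}.$$
The divergence objective is proportional to $|\tilde\Lambda|^{-\beta/2}\{(1+\beta)^{-p/2}-(1+1/\beta)n^{-1}\sum_i w_i\}$, and is minus the log-likelihood if $\beta=0$. Its stationary points solve
$$\sum_iw_iY_i=0,\qquad \operatorname{diag}\{R_0^{-1/2}(\tilde M-\kappa_0I)R_0^{1/2}\}=0.\tag{1}$$
At a solution, the β-score statistic is
$$T_n=\frac n2(1+2\beta)^{p/2+2}\,\|\tilde M-\kappa_0I\|^2 .$$
This is the statistic of Martín and Almaraz (2026), since the squared norm equals $\kappa_0^2\operatorname{tr}\{(R_0^{-1}\tilde R-I)^2\}$ with $\tilde R=R_0^{1/2}\tilde MR_0^{1/2}/\kappa_0$. The radial correction of Martín and Marín (2026) is
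$$T_n^*=\frac{T_n}{\hat\tau},\qquad \hat\tau=\frac1n\sum_i\zeta(\|Y_i\|^2),\qquad \zeta(q)=\frac{(1+2\beta)^{p/2+2}}{p(p+2)}\,q^2e^{-\beta q}.$$

Let $K=R_0^{-1/2}(R-R_0)R_0^{-1/2}$ and $\Gamma=(I+K)^{1/2}$. Then $X_i=\mu+\Lambda^{1/2}R_0^{1/2}\Gamma Z_i$ with $Z_i$ standard normal, and
$$Y_i=(I+A)Z_i-m,$$
where $I+A=R_0^{-1/2}\tilde\Lambda^{-1/2}\Lambda^{1/2}R_0^{1/2}\Gamma$ and $m=R_0^{-1/2}\tilde\Lambda^{-1/2}(\tilde\mu-\mu)$. We use $\theta=(A,m)$ as the coordinate of a candidate. Under $H_0$ the true parameter is $\theta=0$. Local alternatives are the sequences with
$$N\|K\|^2=O(p),\tag{2}$$
and they include $H_0$.

### 2.2 Basic results on the weights

Let $q\sim\chi^2_p$ and $W(q)=(1+\beta)^{p/2}e^{-\beta q/2}$, so that $\mathrm EW=\mathrm E\zeta=1$. Define
$$J(\beta)=\frac12\log(1+2\beta)-\frac{\beta}{1+2\beta},\qquad N_*=\sup_{k\ge2}\,n^{1-1/k}\frac{(1+k\beta)^{p/(2k)}}{(1+\beta)^{p/2}},$$
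$$L_n=\min(1,\beta^6p^3)\ \mathrm E\min\Big\{\frac{p^2\zeta(q)^2}{n},\ p\,\zeta(q)\Big\}.$$
The number $1/N_*$ bounds the expected largest weight $W(q_i)/n$ in the sample. Our leverage condition is
$$p/N_*\to0\quad\text{and}\quad \beta^2p^2/N_*=O(n^{-a})\ \text{ for some }a>0.\tag{A}$$

**Lemma 1.** With an absolute constant $C$, the following hold.

(a) $\sqrt N\le N_*\le\min\{n,\max(1,2N)\}$.

(b) We have
$$\frac{t^2}9\le pJ(\beta)\le t^2,\qquad \frac{t^2}8\le\log\frac nN\le\frac34pJ(\beta)+C,\qquad \log \mathrm EW^3\le\frac{27}{16}pJ(\beta).$$

(c) Under the tilted law $\zeta\,dP$, $\log\zeta=pJ(\beta)+O_P(1+t)$.

(d) If $t$ is bounded and $p=o(n)$, then $L_n\asymp\beta^6p^5/n$, and (A) holds if and only if $\beta p=O(n^{1/2-a})$ for some $a>0$.

By (b), the efficiency $N/n$ is bounded away from zero exactly when $t$ is bounded.

## 3 Main results

### 3.1 Restricted estimators

**Theorem 2.** Assume (A) and (2). With probability tending to one, equations (1) have exactly one solution $\hat\theta$ in the ball $\|\theta\|\le(p/N_*)^{1/4}$, and it minimizes the objective on this ball. Moreover $\|\hat\theta\|=O_P(\sqrt{p/N})$.

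The statistics are evaluated at this solution, and are defined arbitrarily on the exceptional event. For fixed $p$, $\beta$ and $R_0$ it is the root-$n$ consistent root used by Martín and Almaraz (2026). For $\beta=0$ it is the restricted maximum likelihood estimator, which is unique because the profiled objective is strictly convex in the reciprocal standard deviations.

### 3.2 Testing a specified correlation matrix

Let $d_n=\sup_x|P(T_n\le x)-P(\chi_r^2\le x)|$ under $H_0$.

**Theorem 3.** Let $p=o(n)$ and $\beta\in[0,1]$.

(i) If $L_n\to0$, then (A) holds and $d_n\to0$ for every sequence of positive definite correlation matrices $R_0$.

(ii) If (A) holds and $d_n\to0$ for some such sequence, then $L_n\to0$.

*Remark 1.* Since the sequence in (i) is arbitrary, the convergence is uniform in $R_0$. It covers complete uncorrelatedness and every fixed equicorrelation, however close to singular. For fixed $p$ we have $L_n=O(1/n)$, and the fixed-dimensional limit is recovered.

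### 3.3 Tuning parameters with positive efficiency

**Corollary 4.** Let $p=o(n)$ and let $\beta^2p$ be bounded.

(i) If $\beta^6p^5=o(n)$, then $d_n\to0$.

(ii) If $\beta p=O(n^{1/2-a})$ for some $a>0$ and $d_n\to0$, then $\beta^6p^5=o(n)$.

(iii) If $\beta^2p\to0$ and $\beta^6p^5/n\to\kappa\in(0,\infty)$, then under $H_0$
$$\frac{T_n-r}{\sqrt{2r}}\xrightarrow{\mathcal L}\mathcal N\Big(0,\,1+\frac{\kappa}{48}\Big).$$

*Remark 2.* For the test of uncorrelatedness, the gross-error sensitivity computed by Martín and Almaraz (2026) is proportional to $(1+2\beta)^{p/2+2}/\beta^2$. This is smallest at $\beta=2/p$. By (i), that choice is correctly calibrated for every $p=o(n)$, and its efficiency tends to one as $p\to\infty$.

### 3.4 A fixed tuning parameter

**Corollary 5.** Fix $\beta\in(0,1]$ and let $p/\log n\to c$.

(i) If $c<1/J(\beta)$, then $d_n\to0$.

(ii) If $1/J(\beta)<c<2/\log\{(1+\beta)^2/(1+2\beta)\}$, then (A) holds but $T_n/r\to0$ in probability under (2). At any fixed nominal level, the size and the local power of the chi-square test tend to zero.

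For $\beta=1/2$ the two constants in (ii) are about $10.4$ and $17.0$. Between them the estimator is consistent and the test nevertheless collapses.

## 4 Further asymptotic properties

### 4.1 Studentization and local power

Consider the condition
$$\frac{\log n-pJ(\beta)}{1+t}\to\infty,\tag{B}$$
which always holds when $t$ is bounded. Define
$$\delta_n=\frac N2\min_{D\text{ diagonal}}\operatorname{tr}\big[\{R_0^{-1}(R-R_0-DR_0-R_0D)\}^2\big].$$

**Theorem 6.** Assume (2). Under (A) and (B),
$$\sup_x\big|P(T_n^*\le x)-P(\chi^2_r(\delta_n)\le x)\big|\to0 .$$
If $p=o(n)$ and $L_n\to0$, the same conclusion holds for $T_n$.

Thus the efficiency factor $N/n$ remains correct in growing dimension. If $\beta\asymp p^{-1/2}$ and $p\le n^{1-a}$, then $T_n^*$ is always correctly calibrated, whereas $T_n$ is so if and only if $p=o(\sqrt n)$.

### 4.2 Dimension proportional to the sample size

The statements on $R_0=I$ below follow from Schott (2005), and are included for comparison.

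**Proposition 7.** Let $\beta=0$ and let $H_0$ hold.

(i) For $R_0=I$, $d_n\to0$ implies $p=o(n)$.

(ii) Let $p/n\to c\in(0,1)$. Then $(T_n-r)/\sqrt{2r}$ converges in law to $\mathcal N(c/2,1)$ for $R_0=I$, and to $\mathcal N(2c,1)$ for a suitable sequence of equicorrelation matrices.

## 5 Discussion

The results are explained by the expansion (16) of the Appendix. It writes $T_n$ as an approximately chi-square variable plus $r(\hat\tau-1)$. The first term fluctuates on the scale $p$, so $\hat\tau$ must be within $o_P(1/p)$ of one. For small $t$, the estimating equation for the overall scale cancels both the linear and the quadratic terms in $t$ of $\hat\tau-1$. A fluctuation of order $t^3/\sqrt n$ remains, which gives the condition $\beta^6p^5=o(n)$. For large $t$, a few observations near the centre dominate $\hat\tau$, which gives the logarithmic threshold.

By Proposition 7, no recentring that ignores $R_0$ can extend the theory to proportional dimension. Necessity in Theorem 3 is proved only under (A). For $\beta>0$ the root is identified locally, as in the fixed-dimensional theory. We have not treated an unknown common correlation or non-normal data.

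## Appendix A Proofs

We write $\alpha=1/(1+\beta)$, $\lambda=\log n$ and $J=J(\beta)$. Expectation under $\zeta\,dP$ is denoted by $\tilde{\mathrm E}$.

### A.1 Proof of Lemma 1

We have $\mathrm EW^k=(1+\beta)^{kp/2}(1+k\beta)^{-p/2}$, and tilting by $W^k$ turns the law of $q$ into that of $q/(1+k\beta)$. In particular,
$$N_*=\sup_{k\ge2}(n^{1-k}\mathrm EW^k)^{-1/k},\qquad \frac n{2N}\le \mathrm EW^2\le\frac nN,\qquad \zeta=\frac{N\,q^2W^2}{n\alpha^4p(p+2)}.\tag{3}$$

(a) The lower bound is the case $k=2$, and $N_*\le n$ since $\mathrm EW^k\ge1$. Suppose the $k$-th term $x$ of the supremum is at least one. Jensen's inequality under $W\,dP$ gives $\mathrm EW^2\le(\mathrm EW^k)^{1/(k-1)}\le n/x$, so $x\le2N$.

(b) We have $J'(\beta)=2\beta/(1+2\beta)^2$, which gives the first pair of bounds. The functions $\frac12\log\frac{(1+\beta)^2}{1+2\beta}$ and $\frac12\log\frac{(1+\beta)^3}{1+3\beta}$ vanish at zero. Their derivatives, divided by $J'$, are
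$$\frac{1+2\beta}{2(1+\beta)}\le\frac34,\qquad \frac{3(1+2\beta)^2}{2(1+\beta)(1+3\beta)}\le\frac{27}{16}.$$
Also $\log\frac{(1+\beta)^2}{1+2\beta}\ge\alpha^2\beta^2\ge\beta^2/4$.

(c) Under the tilted law, $q'=(1+2\beta)q$ is $\chi^2_{p+4}$, and
$$\log\zeta=pJ+\log\frac{q'^2}{p(p+2)}-\frac{\beta(q'-p)}{1+2\beta}.$$

(d) Since $\log \mathrm EW^k\le k^2t^2/4$, taking $k=\max(2,\sqrt\lambda/t)$ gives
$$N_*\ge n\exp(-Ct\sqrt\lambda-Ct^2).\tag{4}$$
This also holds for $t=0$. Hence $N_*=n^{1-o(1)}$, and $N_*\sim n$ if $t\sqrt\lambda\to0$. If $t^2p=O(n^{1-2a})$, then for each $n$ either $t^2\le n^{-a}$ or $p\le Cn^{1-a}$, and (A) follows. The converse follows from $N_*\le n$.

Finally, the expectation in $L_n$ equals $(p^2/n)\tilde{\mathrm E}\min(\zeta,n/p)$. The last factor is at most $\mathrm E\zeta^2=O(1)$, and is bounded below by (c). ∎

### A.2 Auxiliary results

Assume (A) and (2) in A.2–A.7, and put $\epsilon=p/N_*$, $\eta=\epsilon^{1/4}$ and $\rho=\sqrt{p/N}$. By Lemma 1(a), $\rho^2=O(\epsilon)$.

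It suffices to argue along subsequences. We may therefore assume that $p$ is constant or tends to infinity, and that $t$ is bounded or tends to infinity. Since $t^2\epsilon=O(n^{-a})$, and in view of (4), we may also assume that one of the following holds for some $c>0$.

- **Case I:** $\epsilon\le n^{-c}$. Set $\omega=\lambda$. Here $t^2=O(\lambda)$ by Lemma 1.
- **Case II:** $t\le n^{-c}$ and $p\ge\sqrt n$. Set $\omega=1$.

We write $X\lesssim y$ if $X=O_P(\omega^ky)$ for some fixed $k$, uniformly in any indices and parameters that appear. In both cases $\omega^k\epsilon\to0$ and $t\lambda^k\lesssim1$ for every fixed $k$. The symbol $O_P$ itself hides no power of $\omega$.

Put
$$q_i=\|Z_i\|^2,\quad \nu_i=1+q_i/p,\quad \pi_i=W(q_i)/n,\quad G_i=(Z_iZ_i^\top)^\circ,\quad S=\sum_i\pi_iG_i .$$
Chi-square tails give $\max_i\nu_i\lesssim1$. By tilting, $\mathrm E(W+\zeta)\nu^k\le C_k$ and $\mathrm EW^2\nu^k\le C_kn/N$. By (3), $\mathrm E\max_i\pi_i\le1/N_*$. Therefore
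$$\sum\pi_i\nu_i^k=O_P(1),\quad \sum\pi_i^2\nu_i^k=O_P(1/N),\quad p\max\pi_i=O_P(\epsilon),\quad p^2\sum\pi_i^3\nu_i^k=O_P(\epsilon\rho^2).\tag{5}$$

Given $q_i$, the vector $Z_i$ is uniform on a sphere. For a fixed matrix $F$, a fixed vector $f$ and $k\ge2$, conditionally on $q_i$,
$$\|\langle F,G_i\rangle\|_{L^k}\le Ck\nu_i\|F\|,\quad \|f^\top Z_i\|_{L^k}\le Ck\nu_i\|f\|,\quad \mathrm E[\langle F,G_i\rangle G_i\mid q_i]=\frac{q_i^2(F+F^\top)^\circ}{p(p+2)}.\tag{6}$$
These follow from Gaussian hypercontractivity and Gaussian fourth moments, because radius and direction are independent. Taking $k\asymp\lambda$ gives
$$\max_{i\ne j}|Z_i^\top Z_j|\lesssim\lambda\sqrt p,\qquad \max_{i\ne j}|\langle G_i,G_j\rangle|\lesssim\lambda^2p.\tag{7}$$

Second moments give
$$\sum\pi_i=1+O_P(N^{-1/2}),\quad \sum\pi_i\frac{q_i}p=\alpha+O_P(N^{-1/2}),\quad \Big\|\sum\pi_iZ_i\Big\|=O_P(\rho),\quad \|S\|=O_P\Big(\frac p{\sqrt N}\Big).$$
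They also show that the projection of $S$ on any nonrandom subspace of dimension $O(p)$ has norm $O_P(\rho)$.

Conditionally on the radii, Bernstein's inequality and a $1/4$-net of the unit sphere with at most $9^p$ points give
$$\|S\|_{op}=O_P\Big\{\Big(p\sum\pi_i^2\nu_i^2\Big)^{1/2}+p\max\pi_i\nu_i\Big\}\lesssim\sqrt\epsilon .$$
Consequently, with $x_i(\theta)=AZ_i-m$, uniformly in $\theta$,
$$\sum\pi_i\|x_i(\theta)\|^2=\alpha\|A\|^2+\|m\|^2+o_P(1)\|\theta\|^2.\tag{8}$$

The matrix $R_0$ enters only through
$$\mathcal A=\{R_0^{-1/2}DR_0^{1/2}:D\text{ diagonal}\}.$$
This is a $p$-dimensional algebra containing $I$. Its elements have real eigenvalues, so
$$\operatorname{tr}(A_1^2)\ge0\quad\text{for all }A_1\in\mathcal A.\tag{9}$$
This inequality is what makes the results uniform in $R_0$.

The candidates lie in the affine space $\Theta=\{(A,m):I+A\in\mathcal A\Gamma\}$, and every point of $\Theta$ of small norm is a candidate. Let $\mathcal V=\mathcal A\Gamma+\mathbb RI$, of dimension at most $p+1$, and let $P_{\mathcal V}$ be the orthogonal projection on it. Define elements of $\mathcal V\times\mathbb R^p$ by
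$$k_i=(P_{\mathcal V}(Z_iZ_i^\top),-Z_i),\qquad s_i=(I,0)-k_i,$$
so that $\langle k_i,\theta\rangle=Z_i^\top x_i(\theta)$. By (6) and Minkowski's inequality, the conditional $L^k$ norms of $\|k_i\|$ and $\|s_i\|$ are at most $Ck\sqrt p\,\nu_i$. Thus $\max\|s_i\|\lesssim\lambda\sqrt p$.

### A.3 Proof of Theorem 2

Put $\Delta_i=\|Y_i\|^2-q_i=2Z_i^\top x_i+\|x_i\|^2$, $\ell=\log\det(I+A)$ and $\phi_i=\ell-\Delta_i/2$. Up to a positive factor and an additive term free of $\theta$, the objective is
$$H(\theta)=\alpha e^{\beta\ell}-\sum_i\pi_i\frac{e^{\beta\phi_i}-1}{\beta},$$
where the fraction means $\phi_i$ if $\beta=0$. We regard $H$ as a function on the ball of radius $\eta$ in $\mathcal V\times\mathbb R^p$.

Let $v_i=\pi_ie^{-\beta\Delta_i/2}$ and $M=\sum v_iY_iY_i^\top=(1+\beta)^{p/2}\tilde M$. The directions along $\Theta$ are those that move $Y_i$ with velocity $A_1Y_i-m_1$, where $A_1\in\mathcal A$. Stationarity on $\Theta$ therefore means
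$$\sum v_iY_i=0,\qquad M-\Big(\sum v_i-\alpha\beta\Big)I\ \perp\ \mathcal A,\tag{10}$$
which is (1).

For a unit direction $\dot\theta=(\dot A,\dot m)$ write $\dot x_i=x_i(\dot\theta)$. The second derivative in this direction is
$$H''=\alpha e^{\beta\ell}(\beta\ell''+\beta^2\ell'^2)+\sum\pi_ie^{\beta\phi_i}\big(\|\dot x_i\|^2-\ell''-\beta\phi_i'^2\big).\tag{11}$$
Under $W\,dP$ the vector $Z_i$ is $\mathcal N(0,\alpha I)$. It follows that the expectation of (11) at $\theta=0$ is
$$Q(\dot\theta)=\alpha^2\{\|\dot A\|^2+\operatorname{tr}(\dot A^2)+\beta^2(\operatorname{tr}\dot A)^2\}+\alpha\|\dot m\|^2 .$$
The operator $\beta\sum\pi_is_i\otimes s_i$ differs from its mean by $O_P(\beta p/\sqrt N)=O_P(t\rho)$ in Frobenius norm. Together with (8), this gives $H''(0)=Q+o_P(1)$ uniformly in $\dot\theta$.

We extend this to $\|\theta\|\le\eta$. On that ball,
$$\ell=\operatorname{tr}A+O(\eta^2),\qquad \ell'=\operatorname{tr}\dot A+O(\eta),\qquad \ell''=-\operatorname{tr}(\dot A^2)+O(\eta).$$
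So the first term of (11) differs from its value at zero by $\lesssim\eta$. With $y_i=\beta\|x_i\|^2/2$,
$$\beta\phi_i+y_i=\beta\langle s_i,\theta\rangle+O(\eta^2)\lesssim\eta,\qquad \phi_i'=\langle s_i,\dot\theta\rangle-x_i^\top\dot x_i+O(\eta).\tag{12}$$
Let $\bar y_i=\min(y_i,1)$ and $F_i=1+\|\dot x_i\|^2+\beta\langle s_i,\dot\theta\rangle^2$. We have $\beta(x_i^\top\dot x_i)^2\le2y_i\|\dot x_i\|^2$, and both $1-e^{-y_i}$ and $y_ie^{-y_i}$ are at most $\bar y_i$. Hence the $i$-th summand of (11) differs from its value at zero by $\lesssim\pi_i(\eta+\bar y_i^{1/2})F_i$.

Now $\sum\pi_iF_i\lesssim1$, and $\sum\pi_i\bar y_i\lesssim\beta\eta^2$ by (8). Split the Gram matrix of the vectors $(\pi_i\bar y_i)^{1/2}Z_i$ into its diagonal and off-diagonal parts. By (5) and (7),
$$\Big\|\sum\pi_i\bar y_iZ_iZ_i^\top\Big\|_{op}\le\max\pi_iq_i+\Big(\sum\pi_i\bar y_i\Big)\max_{i\ne j}|Z_i^\top Z_j|\lesssim\epsilon+t\lambda\eta^2\lesssim\eta^2 .$$
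Also $\beta\sum\pi_i\bar y_i\|s_i\|^2\lesssim t^2\lambda^2\eta^2\lesssim\eta^2$. Thus $\sum\pi_i\bar y_iF_i\lesssim\eta^2$. By the Cauchy–Schwarz inequality, $H''=Q+o_P(1)$ uniformly on the ball.

By (9) and $\|\Gamma-I\|=O(\rho)$, we have $Q\ge1/4-o(1)$ on unit directions along $\Theta$. With probability tending to one, $H$ is therefore strongly convex with modulus $1/5$ on $\mathcal B=\Theta\cap\{\|\theta\|\le\eta\}$.

The gradient $\nabla H(0)=\alpha\beta(I,0)-\sum\pi_is_i$ has mean zero and norm $O_P(\rho)$. The point $\theta_0=(p\Gamma/\operatorname{tr}\Gamma-I,0)$ belongs to $\Theta$, has norm $O(\rho)$, and its matrix component has trace zero. The form of $Q$ then gives $\|\nabla H(\theta_0)\|=O_P(\rho)$. The minimizer on $\mathcal B$ is within $5\|\nabla H(\theta_0)\|$ of $\theta_0$. As $\rho=o(\eta)$, it is an interior point, and it is the unique stationary point. ∎

### A.4 Effect of the estimation on one observation

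From now on $A$, $m$, $x_i$, $\Delta_i$, $v_i$ and $M$ are evaluated at $\hat\theta$, unless an argument is shown. Define $\psi(q)=W(q)(q-p)+\alpha\beta p$. Then $\mathrm E\psi(q)=0$, and the trace of the second equation in (10) gives
$$\sum_i\psi(q_i+\Delta_i)=0.\tag{13}$$

**Lemma 8.** There are variables $V_i\ge1$, whose $L^k$ norms given the radii are at most $Ck\nu_i$, such that $e_i=(\rho+p\pi_i)V_i^6$ satisfies
$$\max_i\frac{\|x_i\|+|Z_i^\top x_i|+|\Delta_i|}{e_i}=O_P(1).$$
Moreover $\operatorname{tr}A=O_P(\rho)$, $\ \sum\pi_ie_i^2=O_P(\rho^2)$ and $\max e_i\lesssim\lambda^6\sqrt\epsilon$. In particular $\beta\max e_i=o_P(1)$ and $\max e_i=o_P(\sqrt p)$.

*Proof.* Let $\theta^{(i)}$ be a measurable minimizer on $\mathcal B$ of $H$ with its $i$-th summand removed. It is independent of $Z_i$. Add the first-order inequalities for $\theta^{(i)}$ and $\hat\theta$, and use the strong convexity of $H$ and (12). With probability tending to one, for all $i$,
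$$\|\hat\theta-\theta^{(i)}\|\le5\pi_ie^{\beta\phi_i(\theta^{(i)})}\|\nabla\phi_i(\theta^{(i)})\|\le C\pi_i\big\{1+\|s_i\|+\sqrt{1+q_i}\,\|x_i(\theta^{(i)})\|\big\}.$$
For $\theta=(A_1,m_1)$ let $f_i(\theta)=\langle A_1,G_i\rangle-m_1^\top Z_i$. With the convention $0/0=0$, set
$$V_i=\nu_i+\frac{\|s_i\|}{\sqrt p}+\frac{\|x_i(\theta^{(i)})\|+|f_i(\theta^{(i)})|}{\|\theta^{(i)}\|}.$$
The moment bound for $V_i$ follows from independence and (6). With (5) it gives the stated bounds for $\sum\pi_ie_i^2$ and $\max e_i$.

We now have $\|\hat\theta-\theta^{(i)}\|\le C\pi_i\sqrt p\,V_i^2$. The linear maps $x_i(\cdot)$ and $f_i(\cdot)$ on $\mathcal V\times\mathbb R^p$ have norm at most $\sqrt p\,V_i$. Hence
$$\|x_i\|+|f_i(\hat\theta)|\le C(\|\hat\theta\|+p\pi_i)V_i^3 .$$
Since $Z_i^\top x_i=f_i(\hat\theta)+(q_i/p)\operatorname{tr}A$, it remains to bound the trace. So far,
$$\Delta_i=2(q_i/p)\operatorname{tr}A+O_P(1)e_i .$$
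As $\beta|\operatorname{tr}A|\le t\|\hat\theta\|$, we already know that $\beta\max|\Delta_i|=o_P(1)$. With $\gamma_i=1+\beta|q_i-p|$, a Taylor expansion of (13) gives
$$0=\frac1n\sum\psi(q_i)+\frac1n\sum\psi'(q_i)\Delta_i+o_P(1)\sum\pi_i\gamma_i|\Delta_i|,\qquad |\psi'(q_i)|\le n\pi_i\gamma_i .$$
By tilting, $\mathrm EW\gamma\nu^k\le C_k(1+t^2)$ and $\mathrm EW^2\gamma^j\nu^k\le C_k(1+t^2)^jn/N$ for $j=1,2$. Also $\mathrm EW^2(q-p)^2\le Cp(1+t^2)n/N$ and $\mathrm E\{q\psi'(q)\}/p=\alpha^2(1+t^2/2)$. Therefore
$$\frac1n\sum\psi(q_i)=O_P\{(1+t)\rho\},\qquad \frac1n\sum\psi'(q_i)\frac{q_i}p=\alpha^2\Big(1+\frac{t^2}2\Big)(1+o_P(1)),$$
$$\sum\pi_i\gamma_i\nu_i=O_P(1+t^2),\qquad \sum\pi_i\gamma_ie_i=O_P\{(1+t^2)\rho\}.$$
Substituting and dividing by $1+t^2$ gives $\operatorname{tr}A=O_P(\rho)$. ∎

### A.5 Expansion of the statistic

In the space of symmetric matrices, let $\Pi$ be the orthogonal projection on $\{A_1+A_1^\top:A_1\in\mathcal A\}$. This subspace contains $I$ and has dimension $p$ by (9). The complementary projection $\Pi^\perp$ has rank $r$, and $\delta_n=\frac N2\|\Pi^\perp K\|^2$. Put
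$$r_1=r+p-1,\qquad \zeta_i=\zeta(q_i),\qquad \bar\tau=\frac1n\sum\zeta_i,\qquad T_0=\frac N2\|\Pi^\perp(\alpha^{-2}S+K)\|^2 .$$

**Lemma 9.** $T_n-r_1\hat\tau=T_0-r_1\bar\tau+o_P(p)$.

*Proof.* Let $B=A+A^\top$. It lies in a nonrandom space of dimension at most $p+1$, so $\langle B,S\rangle=O_P(\rho^2)$.

*Step 1: changing the weights.* Write $u_i=v_i-\pi_i=-\beta\pi_iZ_i^\top x_i+u_i'$. By Lemma 8 and (5),
$$|u_i|+|u_i'|\lesssim\beta\pi_ie_i,\qquad \sum|u_i'|\lesssim\beta\sum\pi_ie_i^2\lesssim\beta\rho^2,\qquad p^2\sum(\beta\pi_ie_i)^2\lesssim\epsilon\rho^2 .$$
Define linear maps on $\mathcal V\times\mathbb R^p$ by
$$\mathcal T_i(A_1,m_1)=\pi_i\langle k_i,(A_1,m_1)\rangle G_i-n^{-1}\alpha^2(A_1+A_1^\top)^\circ .$$
They are independent, and centred by (6).

For $i\ne j$, the terms $\mathcal T_i^*\mathcal T_j$ and $\mathcal T_i^*(\pi_jG_j)$ are obtained by centring, in both variables, the kernels $\pi_i\pi_j\langle G_i,G_j\rangle k_i\otimes k_j$ and $\pi_i\pi_j\langle G_i,G_j\rangle k_i$. Centring does not increase second moments, and terms from distinct unordered pairs are uncorrelated. Thus (6) gives
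$$\Big\|\sum_{i\ne j}\mathcal T_i^*\mathcal T_j\Big\|=O_P(p^2/N),\qquad \Big\|\sum_{i\ne j}\mathcal T_i^*(\pi_jG_j)\Big\|=O_P(p^{3/2}/N).$$
Separating diagonal and off-diagonal terms, and using (7) for the second bound, we get
$$\beta^2\Big\|\sum\mathcal T_i\hat\theta\Big\|^2\lesssim\epsilon\rho^2+\frac{\rho^2}n+t^2\rho^4,\qquad \Big\|\sum u_i'G_i\Big\|^2\lesssim\epsilon\rho^2+t^2\lambda^2\rho^4 .$$
Hence $S_u=\sum u_iG_i$ satisfies $S_u=-\beta\alpha^2B^\circ+o_P(\rho)$.

The matrix $S-\pi_iG_i$ is independent of $Z_i$, so (6) gives $\max_i|\langle G_i,S-\pi_iG_i\rangle|\lesssim\lambda p/\sqrt N$. It follows that
$$\sum_{i\ne j}u_i\pi_j\langle G_i,G_j\rangle+\beta\alpha^2\frac{n-1}n\langle B,S\rangle\lesssim\beta\rho\frac{p^{3/2}}N+\beta\rho^2\frac{\lambda p}{\sqrt N}\lesssim\rho^3 .$$
Put $S_v=S+S_u$. Since $\sum u_i^2\|G_i\|^2\lesssim\epsilon\rho^2$, expanding $\sum_{i\ne j}v_iv_j\langle G_i,G_j\rangle$ yields
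$$\|S_v\|^2-\sum v_i^2\|G_i\|^2=\|S-\beta\alpha^2B^\circ\|^2-\sum\pi_i^2\|G_i\|^2+o_P(\rho^2).\tag{14}$$

*Step 2: changing the vectors.* Let $\alpha_v=\sum v_iq_i/p$. Then $\alpha_v-\alpha\lesssim\rho$, and $\|S_v\|_{op}\le\|S\|_{op}+\|S_u\|\lesssim\sqrt\epsilon$. The first equation in (10) gives
$$M=(I+A)(\alpha_vI+S_v)(I+A)^\top-\Big(\sum v_i\Big)mm^\top .$$
Therefore $M^\circ=S_v+\alpha B^\circ+(M_1+M_2)^\circ$, where
$$M_1=(\alpha_v-\alpha)B+AS+SA^\top,$$
$$M_2=AS_u+S_uA^\top+A(\alpha_vI+S_v)A^\top-\Big(\sum v_i\Big)mm^\top .$$
We have $\|M_1\|\lesssim\sqrt\epsilon\rho$. The nuclear norm of $M_2$ is $\lesssim\rho^2$, so $\langle S,M_2\rangle\lesssim\sqrt\epsilon\rho^2$. To show that $\langle S,M_1\rangle=o_P(\rho^2)$ it is enough to bound $\langle A,S^2\rangle$.

For a fixed matrix $F$ of unit norm, (6) shows that $\langle F,G_1G_2\rangle$ has conditional second moment at most $Cp\nu_1^2\nu_2^2$. Summing over an orthonormal basis of $\mathcal V$ gives
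$$\Big\|P_{\mathcal V}\sum_{i\ne j}\pi_i\pi_jG_iG_j\Big\|=O_P(\rho^2).$$
So the terms with $i\ne j$ contribute $O_P(\rho^3)$.

For the terms with $i=j$, use $G_i^2=(1-2/p)q_iZ_iZ_i^\top+(q_i/p)^2I$. Since $Z_i^\top AZ_i=Z_i^\top x_i+Z_i^\top m$, Lemma 8 and the bound on $\|S\|_{op}$ give $\sum\pi_i(Z_i^\top AZ_i)^2\lesssim\rho^2$. By the Cauchy–Schwarz inequality and (5),
$$\sum\pi_i^2\langle A,G_i^2\rangle\lesssim p\Big(\sum\pi_i^3\Big)^{1/2}\rho+\frac\rho N\lesssim\sqrt\epsilon\rho^2 .$$
Hence $\|M^\circ\|^2=\|S_v+\alpha B^\circ\|^2+o_P(\rho^2)$. In the same way,
$$\sum v_i^2(\|Y_i\|^4-q_i^2)\lesssim p\sum\pi_i^2e_i\lesssim\sqrt\epsilon\rho^2 .$$
Combine these with (14), $\|G_i\|^2=(1-1/p)q_i^2$ and $\alpha-\beta\alpha^2=\alpha^2$. We obtain $M^\circ=S+\alpha^2B^\circ+o_P(\rho)$ and
$$\|M^\circ\|^2-\Big(1-\frac1p\Big)\sum v_i^2\|Y_i\|^4=\|S+\alpha^2B^\circ\|^2-\Big(1-\frac1p\Big)\sum\pi_i^2q_i^2+o_P(\rho^2).\tag{15}$$

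*Step 3: projecting.* By (10), $T_n=N\|M^\circ\|^2/(2\alpha^4)$ and $\Pi M^\circ=0$. So $\Pi(S+\alpha^2B^\circ)=o_P(\rho)$.

Write $I+A=(I+A_1)\Gamma$, with $A_1\in\mathcal A$ and $\|A_1\|=O_P(\rho)$. Then $B=A_1+A_1^\top+K+O_P(\rho^2)$. Thus $\Pi^\perp(B-K)$ has norm $O_P(\rho^2)$. It lies in a nonrandom space of dimension at most $p+2$, so its inner product with $S$ is $O_P(\rho^3)$. Therefore
$$\|S+\alpha^2B^\circ\|^2=\|\Pi^\perp(S+\alpha^2K)\|^2+o_P(\rho^2).$$
Multiply (15) by $N/(2\alpha^4)$ and use the formula for $\zeta$ in (3). ∎

### A.6 The limit given the radii

**Lemma 10.** We have $T_0-r\bar\tau=O_P(p)$. If $\bar\tau\to1$ and $n^{-2}\sum\zeta_i^2\to0$ in probability, then
$$\sup_x\big|P(T_0-r\bar\tau+r\le x\mid q_1,\dots,q_n)-P(\chi_r^2(\delta_n)\le x)\big|\xrightarrow{P}0 .$$

*Proof.* Condition on the radii. Let $c_i=\sqrt{\zeta_i/n}$ and $\Xi_i=\{p(p+2)/2\}^{1/2}G_i/q_i$. The $\Xi_i$ are independent and centred. They have identity covariance in the $r_1$-dimensional space of symmetric matrices of trace zero, and $\|\Xi_i\|^2=r_1$. By (6), their projections on unit vectors have bounded fourth moments.

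Put $\Xi=\sum c_i\Xi_i=\sqrt{N/2}\,\alpha^{-2}S$. Then
$$T_0-r\bar\tau-\delta_n=\sum_{i\ne j}c_ic_j\langle\Xi_i,\Xi_j\rangle-\{\|\Pi\Xi\|^2-(p-1)\bar\tau\}+\sqrt{2N}\langle\Xi,\Pi^\perp K\rangle .$$
The three terms are centred. Their variances are at most $2r_1\bar\tau^2$, $\ Cp^2\sum c_i^4+2p\bar\tau^2$ and $4\delta_n\bar\tau$. As $\delta_n=O(p)$ and $\mathrm E\bar\tau=1$, the first claim follows.

For the second claim we may treat the $c_i$ as constants with $\sum c_i^2\to1$ and $\sum c_i^4\to0$. If $p$ is constant, pass to a subsequence along which $\Pi$ and $\sqrt NK$ converge, and apply Lyapunov's theorem to $\Xi$.

If $p\to\infty$, the last two terms are $o_P(p)$. The first is a sum of martingale differences $2c_j\langle\Xi_j,\Xi_{<j}\rangle$, where $\Xi_{<j}=\sum_{i<j}c_i\Xi_i$. The sum of their conditional variances is $4\sum c_j^2\|\Xi_{<j}\|^2$. It has mean $2r_1(\bar\tau^2-\sum c_i^4)$ and standard deviation $O(\sqrt{r_1})$. The sum of their fourth moments is $O(r_1^2\sum c_j^4)=o(r_1^2)$.

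By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), $(T_0-r\bar\tau-\delta_n)/\sqrt{2r}$ is asymptotically standard normal. So is $\{\chi_r^2(\delta_n)-r-\delta_n\}/\sqrt{2r}$. ∎

### A.7 The radial term

Let $b\in(0,1]$ be the unique solution of $\Upsilon(b)=1$, where
$$\Upsilon(x)=\mathrm E\min\Big(\frac{\zeta^2}{nx^2},\frac\zeta x\Big)=\tilde{\mathrm E}\min\Big(\frac{\zeta}{nx^2},\frac1x\Big).$$
Truncating $\zeta_i$ at $nb$ shows that $\bar\tau-1$ and $n^{-1}(\sum\zeta_i^2)^{1/2}$ are both $O_P(b)$. So the hypotheses of Lemma 10 hold whenever $b\to0$. Under (B), Lemma 1(c) gives $\Upsilon(x)\to0$ for each fixed $x$, and hence $b\to0$.

Put $b_*=b$ if $t\to\infty$, and $b_*=t^3/\sqrt n$ if $t$ is bounded. In the first case $L_n=\Upsilon(1/p)$ lies between $pb$ and $(pb)^2$. In the second, $L_n\asymp(pb_*)^2$. Thus $L_n\to0$ if and only if $pb_*\to0$.

**Lemma 11.** We have $\hat\tau-\bar\tau=o_P(1)$. There is a function $\bar g$ of the radii such that
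$$\hat\tau-1=\bar g+o_P(b_*+1/p),\qquad \bar g=O_P(b_*)+o_P(1/p).$$
If $pb_*$ is bounded away from zero, then $\bar g/b_*$ does not tend to zero in probability along any subsequence. If in addition $t\to0$, then $\bar g/b_*$ converges in law to $\mathcal N(0,1/12)$.

*Proof when $t\to\infty$.* We are in Case I, and we take $\bar g=\bar\tau-1$. By Lemma 1(c),
$$1=\Upsilon(b)\ge\frac12\min\Big(\frac{e^{pJ-C(1+t)}}{nb^2},\frac1b\Big).$$
By Lemma 1(b), either $b\ge1/2$ or $Nb^2\ge e^{t^2/36-C'(1+t)}$. Since $t^2/N\to0$, in either event $t/\sqrt N=o(b)$.

By (3), (5) and Lemma 8,
$$|\hat\tau-\bar\tau|\le O_P(1)\Big\{\frac\beta n\sum\zeta_i(\rho+p\pi_i)V_i^6+\frac N{p^2}\sum\pi_i^2(q_ie_i+e_i^2)\Big\}.$$
The second term is $\lesssim\sqrt\epsilon/p$. In the first term, the part containing $\rho$ is $O_P(\beta\rho)=O_P(t/\sqrt N)$. By the Cauchy–Schwarz inequality, the part containing $p\pi_i$ is $\lesssim\beta pb/\sqrt N=t\rho b$. Hence $\hat\tau-\bar\tau=o_P(b+1/p)$.

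Let $\xi=\zeta/(nb)$. Then $n\mathrm E\min(\xi^2,\xi)=1$ and $n(\mathrm E\xi)^2=1/(nb^2)\to0$. For $s=1,2$,
$$\log \mathrm Ee^{-s\bar g/b}=n\mathrm E(e^{-s\xi}-1+s\xi)+o(1),$$
which stays between two positive constants. So $e^{-\bar g/b}$ is uniformly integrable and its mean stays away from one. This excludes $\bar g/b\to0$.

*Proof when $t$ is bounded.* Now $N\asymp n$. With $z=(q-p)/\sqrt p$,
$$\zeta=a_n(1+z/\sqrt p)^2e^{-tz},\qquad \psi/\sqrt p=a_n'ze^{-tz/2}+\alpha t .$$
The constants $a_n$ and $a_n'$ are bounded above and away from zero, and tend to one if $t\to0$ and $p\to\infty$. Define
$$h(z)=(e^{-tz}-1+tze^{-tz/2})+\frac{2z}{\sqrt p}(e^{-tz}-e^{-tz/2})+\frac{z^2}pe^{-tz}.$$
Then $\zeta-a_nh$ is a linear combination of $1$ and $\psi$. The key cancellation is
$$e^{-x}-1+xe^{-x/2}=-x^3/24+O(x^4).$$
It shows that $h$ and its first two derivatives are bounded by $C\sigma U(z)$, where
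$$\sigma=t^3+\beta+1/p,\qquad U(z)=(1+|z|)^3(1+e^{-tz}).$$
All moments of $U$ are bounded, because $\mathrm Ee^{-ktz}\le e^{k^2t^2}$.

Since $\mathrm E(z\psi/\sqrt p)=\alpha^2(2+t^2)$, the function
$$g=a_n\Big\{h-\mathrm Eh-\frac{\mathrm E(zh)}{\alpha^2(2+t^2)}\,\frac{\psi}{\sqrt p}\Big\}$$
satisfies $\mathrm Eg=\mathrm E(zg)=0$. The difference $\zeta-1-g$ is a centred linear combination of $1$ and $\psi$, so it is a multiple of $\psi$. Regarding $g$ as a function of $q$, equation (13) gives exactly
$$\hat\tau-1=\frac1n\sum g(q_i+\Delta_i).$$

We have $|g^{(j)}(q)|\le C\sigma p^{-j/2}U$ for $j=0,1,2$. Moreover $U$ changes by a bounded factor when $q$ moves by at most $\sqrt p$. Integration by parts gives $2\mathrm E\{qg'(q)\}=\mathrm E\{(q-p)g(q)\}=0$. As $\mathrm E(k_i\mid q_i)=(q_iI/p,0)$, the vectors $g'(q_i)k_i$ are centred, with second moment $O(\sigma^2)$.

Take $\bar g=n^{-1}\sum g(q_i)$, and note that $e_i\le C\rho\{1+W(q_i)\}V_i^6$. Taylor's formula and Lemma 8 give
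$$\hat\tau-1-\bar g=2\Big\langle\hat\theta,\frac1n\sum g'(q_i)k_i\Big\rangle+O_P(1)\frac{\sigma}{n\sqrt p}\sum U(z_i)e_i^2=O_P\Big(\frac{\sigma\rho}{\sqrt n}\Big).$$
Also $\bar g=O_P(\sigma/\sqrt n)$, and $\sigma/\sqrt n=b_*+o(1/p)$ because $\beta p/\sqrt n=t\sqrt{p/n}\to0$. This proves the displayed claims of the lemma. Both $\hat\tau$ and $\bar\tau$ tend to one.

Suppose that $pb_*$ is bounded away from zero. Then $p\to\infty$ and $\sigma\sim t^3$, and $z$ converges in law to $\mathcal N(0,2)$. Pass to a subsequence with $t\to t_0$. Then $g/t^3$ converges in law, with all its moments.

If $t_0=0$, the limit is $-(z^3-6z)/24$, which has variance $1/12$. If $t_0>0$, the limit is a nonzero multiple of $e^{-t_0z}$ plus a linear combination of $1$ and $ze^{-t_0z/2}$, which has positive variance. In both cases Lyapunov's theorem gives a nondegenerate normal limit for $\bar g/b_*$. ∎

### A.8 Proof of Theorems 3 and 6

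Since $r_1-r=p-1$, Lemmas 9 and 11 give, under (A) and (2),
$$T_n=(T_0-r\bar\tau+r)+r(\hat\tau-1)+o_P(p).\tag{16}$$
An error $o_P(p)$ does not affect the approximations to be proved. Indeed, $\{\chi^2_r(\delta_n)-r\}/p$ is tight and all its subsequential limits are continuous.

Under (B) we have $b\to0$ and $\hat\tau\to1$. Then
$$T_n^*-r=(T_n-r\hat\tau)/\hat\tau=T_0-r\bar\tau+o_P(p),$$
and Lemma 10 proves the first part of Theorem 6.

Next let $p=o(n)$ and $L_n\to0$. We first verify (A), with $a=1/13$.

- If $t$ is bounded, then $\beta^6p^5=o(n)$, so $\beta p=o(n^{1/3})$. Lemma 1(d) and (4) give (A).
- If $t\to\infty$, then $L_n=\tilde{\mathrm E}\min(p^2\zeta/n,p)\to0$, so the tilted probability of $\zeta>n/p^2$ tends to zero. By Lemma 1(b) and (c), $pJ\le(1+o(1))\log(n/p^2)$. Hence $t^2=O(\lambda)$. Taking $k=3$ in (3) gives $N_*\ge n^{2/3}e^{-9pJ/16}\ge n^{1/12}p^{7/6}$ for large $n$, and (A) follows.

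In both cases $b\to0$ and $pb_*\to0$. Lemma 11 gives $r(\hat\tau-1)=o_P(p)$. Now (16) and Lemma 10 prove Theorem 3(i) and the second part of Theorem 6.

For Theorem 3(ii), suppose that $d_n\to0$ but $pb_*\to l\in(0,\infty]$ along a subsequence. Then $p\to\infty$, and $(T_n-r)/p$ is asymptotically standard normal. By (16) and Lemma 11,
$$\frac{T_n-r}p=\frac{T_0-r\bar\tau}p+\frac{p-1}2\,\bar g+o_P(1+pb_*).\tag{17}$$
If $l=\infty$, dividing by $pb_*$ gives $\bar g/b_*\to0$, contrary to Lemma 11.

If $l<\infty$, then $b\to0$. Given the radii, the first term on the right of (17) is asymptotically standard normal. The second term is a tight function of the radii. Along a further subsequence it converges in law to some $V$, which by Lemma 11 is not identically zero. The limiting characteristic function of (17) is then $e^{-s^2/2}\mathrm Ee^{isV}$, which is not standard normal. This is again a contradiction. ∎

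### A.9 Proof of Corollaries 4 and 5

Parts (i) and (ii) of Corollary 4 follow from Theorem 3 and Lemma 1(d). In (iii), $\beta p=o(n^{1/3})$, so (A) holds, and $pb_*\to\sqrt\kappa$. The two main terms of (17) are asymptotically independent and normal, with variances $1$ and $\kappa/48$.

For Corollary 5(i), let $0<s\le1$. Since $\min(x^2,x)\le x^{1+s}$,
$$L_n\le p^{1+s}n^{-s}\mathrm E\zeta^{1+s}\le Cp^{1+s}n^{-s}\frac{(1+2\beta)^{(1+s)p/2}}{\{1+2(1+s)\beta\}^{p/2}}=Cp^{1+s}n^{-s}e^{p\{sJ+O(s^2)\}}.$$
If $cJ<1$, this tends to zero for $s$ small enough.

In (ii), $N$ exceeds a positive power of $n$, so (A) holds by Lemma 1(a). By Lemma 1(c),
$$\mathrm E\min(\bar\tau,1)\le \mathrm E\min(\zeta,n)=\tilde{\mathrm E}\min(1,n/\zeta)\to0 .$$
So $\hat\tau\to0$ by Lemma 11. By (16) and Lemma 10, $T_n/r=\hat\tau+O_P(1/p)\to0$. ∎

### A.10 Proof of Proposition 7

For $R_0=I$, $T_n$ is $n$ times the sum of the squared sample correlations. These are pairwise independent $\mathrm{Beta}(1/2,(n-2)/2)$ variables. Thus $(T_n-r)/p$ has bounded variance and mean $(p-1)/\{2(n-1)\}$. Along a subsequence with $p\to\infty$, a standard normal limit forces this mean to tend to zero, which proves (i). When $p/n\to c$, Schott (2005) proved that $(T_n-\mathrm ET_n)/p$ is asymptotically standard normal. This gives the first limit in (ii).

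For the second limit, fix $n>p$ and let the common correlation in $R_0$ decrease to $-1/(p-1)$. Let $e=p^{-1/2}(1,\dots,1)^\top$, and let $\varepsilon^2$ be the ratio of the smallest to the largest eigenvalue of $R_0$. For diagonal $D$ of trace zero, $\varepsilon R_0^{-1/2}DR_0^{1/2}\to e(De)^\top$. So $\mathcal A$ converges to the $p$-dimensional space
$$\mathcal A_\infty=\{sI+ew^\top:\ s\in\mathbb R,\ w\perp e\}.$$

Let $\hat\Sigma$ be the sample covariance matrix of the $Z_i$, with divisor $n$. After profiling out the mean, the objective in $F=I+A$ is
$$-\log\det F+\tfrac12\operatorname{tr}(F\hat\Sigma F^\top).$$
On $\mathcal A_\infty\cap\{s>0\}$ it equals $-p\log s$ plus a positive definite quadratic form. It has a unique nondegenerate minimizer there. By the implicit function theorem, the restricted estimator converges almost surely to this minimizer.

Take an orthonormal basis whose first vector is $e$. Minimizing over $w$ is a least squares regression of the first coordinate on the others. The limit of $M=F\hat\Sigma F^\top$ is therefore the multiple of $\operatorname{diag}(\hat\Sigma_{11\cdot2},\hat\Sigma_{22})$ with trace $p$, where $\hat\Sigma_{11\cdot2}$ is the residual variance. For each $n$, choose the common correlation so close to $-1/(p-1)$ that $T_n$ differs from its limiting value by $o_P(1)$.

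Put
$$y=1-\frac{(p-1)\hat\Sigma_{11\cdot2}}{\operatorname{tr}\hat\Sigma_{22}},\qquad U_n=\frac{(p-1)\operatorname{tr}(\hat\Sigma_{22}^2)}{(\operatorname{tr}\hat\Sigma_{22})^2}-1 .$$
Since $n\hat\Sigma_{11\cdot2}\sim\chi^2_{n-p}$, we have $y\to c$ in probability. The variable $U_n$ is John's sphericity statistic for $n$ standard normal observations in dimension $p-1$. Ledoit and Wolf (2002) proved that $(n-1)U_n-(p-1)$ converges in law to $\mathcal N(1,4)$ when $p/n\to c$. Hence the limiting matrix $M$ satisfies
$$\operatorname{tr}(M^2)-p=\Big(\frac p{p-y}\Big)^2\{p-2y+y^2+(p-1)U_n\}-p=(p-1)U_n+3c^2+o_P(1).$$
It follows that
$$\frac{T_n-r}p=\frac{n(p-1)U_n/2-r}p+\frac{3c}2+o_P(1).$$
The first term on the right converges in law to $\mathcal N(c/2,1)$, so the limit is $\mathcal N(2c,1)$. ∎
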